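# Few Batches Suffice for Active Distillation under Known Counts of Teacher Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Active distillation trains a small student from few queries to an expensive and unreliable teacher. Max-min selection rules assume that the numbers of effective, similar and incorrect teacher answers are known, while their positions are adversarial. These rules optimize a surrogate gain, so they leave open how good the student can be and how much interaction is needed. We answer both questions up to logarithmic factors. Suppose that the pool has $N$ instances, the truth lies in a known finite class $\mathcal H$, the teacher's answers are fixed in advance, and the counts of a constant number of effects are known. The loss may be any $[0,1]$-valued function of the student and the truth. Let $\Lambda=\log(2|\mathcal H|N)$. If some randomized, fully adaptive policy attains worst-case expected loss $\delta$ with $Q$ queries, then $O(\Lambda^3/\varepsilon^8)$ batches of $O(Q\Lambda^2/\varepsilon^7)$ queries attain $\delta+\varepsilon$. This is an information-theoretic result, and it holds at every error rate with no slack in the counts. We also give a sequential max-min policy that attains $\delta+\varepsilon$ with $O(Q\Lambda/\varepsilon^2)$ queries, using polynomially many operations when the problem is listed explicitly.

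## 1 Introduction

A large language model (LLM) can teach a compact recommender, but each query is costly and many answers are useless or wrong. Du et al. (2025), following Baykal et al. (2023), treat the choice of queries as a game. The learner knows how many answers are effective, similar to those of the current student, or incorrect. An adversary decides which instances receive which kind, and the learner draws a batch from a max-min distribution.

This formulation leaves two challenges. Firstly, *its gains are fixed numbers with no proven relation to the student's loss.* The natural benchmark is the best student that any query policy can obtain against the same counts. Secondly, *it does not tell us how much is lost by querying in batches.* A sequential policy may choose each query after seeing all earlier answers. An adversarial teacher may correlate its errors so that each answer reveals where the next useful query lies.

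For the first challenge, we identify a gain that bounds what every policy can achieve. It adds two terms: the information that an answer carries about the truth, and the instance's share of the remaining uncertainty about where the effects lie. For the second, we show that a few batches yield a synthetic teacher with independent answers. The optimal sequential policy performs almost as well on this synthetic teacher as it is guaranteed to perform on the real one.

**Contribution.** Our results assume a finite class containing the truth, answers fixed in advance, known counts of constantly many effects, and a bounded loss that depends only on the student and the truth. Theorem 3, the main result, shows that $\mathrm{poly}(\Lambda/\varepsilon)$ batches match full adaptivity up to additive loss $\varepsilon$ and a $\mathrm{poly}(\Lambda/\varepsilon)$ factor in queries. Theorems 1 and 2 show that sequential max-min selection with our gain is within a factor $O(\Lambda/\varepsilon^2)$ of optimal, with the same additive loss. The answers may be rankings or any other finite objects, and most of them may be incorrect.

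## 2 Related Work

**Max-min distillation.** Baykal et al. (2023) solve a selection game with correct and incorrect answers and additive gains. Du et al. (2025) add similar answers and apply the game to session-based recommendation. We keep their adversary and use the student's loss as the payoff.

**Competitive active learning.** With an error-free teacher, logarithmic guarantees are classical (Hegedüs 1995; Dasgupta 2004). Guillory and Bilmes (2011) allow adversarial errors, but compare with deterministic policies, which can be far more expensive than randomized ones. The closest algorithmic result is by Price and Zhou (2023). They obtain a logarithmic ratio for binary labels redrawn at every query. Their target excess error must be at least a constant multiple of the noise rate, and their benchmark has noise and accuracy changed by constant factors. Their loss is measured against the noisy labels, so the objectives differ.

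**Decision-estimation methods.** Foster et al. (2021) and Chen and Rakhlin (2025) bound interactive learning through one-step games. The latter work handles constrained adversaries through convex hulls, which do not capture exact counts in a finite pool (Section 4). We borrow from this line the use of a reference model and of Hellinger subadditivity (see also Jayram 2009). Theorem 2 follows the conversion of Bayesian potentials into worst-case policies by Lattimore and György (2021) and Xu and Zeevi (2023).

**Limited adaptivity.** Few rounds suffice for stochastic covering with independent outcomes (Agarwal, Assadi, and Khanna 2019) and under adaptive submodularity (Esfandiari, Karbasi, and Mirrokni 2021). For correlated outcomes, Ghuge, Gupta, and Nagarajan (2021) obtain bounds logarithmic in the number of scenarios. In our problem that logarithm can be linear in $N$.

**Probabilistic tools.** Lemma 1 is a non-identically distributed relative of the finite de Finetti bound of Diaconis and Freedman (1980), and its tilting induction is inspired by Gurvits (2008). Theorem 3 uses the idea that a Bayesian forecaster is calibrated (Dawid 1982). It also uses a stable-potential argument, as in correlation rounding (Raghavendra and Tan 2012).

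## 3 The Proposed Method

**Problem Definition.** The pool $\mathcal S$ has $N\ge2$ instances. The teacher has a fixed answer $y_s$ in a finite set $Y_s$ for each instance $s$, and a query reveals it. The truth is an unknown member $h$ of a finite class $\mathcal H$.

There are $T\ge2$ effects. A known map assigns to each $h$, $s$ and answer an effect, written as a standard basis vector $x_{h,s}(y_s)\in\mathbb R^T$. Each $h$ has a known count vector $k_h\in\mathbb Z^T$. The pair $(h,y)$ is *valid* if
$$\sum_{s\in\mathcal S}x_{h,s}(y_s)=k_h .$$

A policy makes queries and outputs a student $a$ from a finite set $\mathcal A$, incurring a known loss $L(a,h)\in[0,1]$. Its *risk* is its largest expected loss over valid pairs. Let $R^*(Q)$ be the least risk of a randomized adaptive policy with at most $Q$ queries. A *batch* is a set of queries chosen before any of their answers is seen.

In the setting of Du et al., $T=3$, $h$ describes users' real preferences, and $y_s$ is the LLM's ranking. A ranking is similar if it is close to the current student's. Otherwise it is effective or incorrect, according to whether it fits $h$. The loss can be one minus the student's NDCG.

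Partial knowledge, such as "at most $k$ incorrect answers", is also covered. Make one copy of $h$ for each allowed count vector, which changes $\Lambda=\log(2|\mathcal H|N)$ by a constant factor. Throughout, $C$, $c$ and $O(\cdot)$ hide positive constants depending only on $T$.

**Model Overview.** We first define the gain and show that it limits every policy. We then maximize it one query at a time, and finally in batches. The main text gives proof sketches, and the Appendix gives complete proofs.

### 3.1 Gain of an instance

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for squared Hellinger distance. It is jointly convex, and it is at most both $\mathrm{KL}(P\|P')$ and $\|P-P'\|_1$.

**Definition 1 (Count leverage).** Fix $h$ and a product law $P=\prod_sP_s$ on answers, and let $p_s=\mathbb E_Px_{h,s}$. For each pair of effects $e=\{i,j\}$, put
$$v_s^e=\min(p_{s,i},p_{s,j}),\qquad V^e=\sum_sv_s^e,\qquad \ell_s=\sum_e\frac{v_s^e}{1+V^e}.$$

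**Definition 2 (Gain).** A *belief* $\mu$ is a distribution on valid pairs. Let $\pi$ be its marginal on $\mathcal H$. Let $\bar P$ be the product of the laws of the $y_s$, and $P^h$ the product of their laws given $h$. A subscript $h$ marks the quantities of Definition 1 for $P^h$. The gain and the Bayes loss are
$$g_s(\mu)=I_\mu(h;y_s)+\sum_h\pi_h\ell_{h,s},\qquad \rho(\mu)=\min_a\sum_h\pi_hL(a,h),$$
where $I_\mu$ is mutual information.

The gain measures progress in the potential
$$\Phi(\mu)=\mathrm{Ent}(\pi)+\sum_h\pi_h\sum_e\log(1+V_h^e),$$
where Ent is Shannon entropy. This potential lies between $0$ and $\Phi_0=\log|\mathcal H|+\binom T2\log(1+N)=O(\Lambda)$. Querying $s$ and passing to the posterior $\mu'$ gives
$$\mathbb E\,\Phi(\mu')\le\Phi(\mu)-g_s(\mu).\tag{1}$$
Indeed, the entropy drops by $I_\mu(h;y_s)$ in expectation. Given $h$, the term $v^e_{h,s}$ becomes zero, and the other terms of $V_h^e$ do not increase in expectation because the minimum is concave. Concavity of the logarithm then gives (1).

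**Theorem 1.** *Let a policy with at most $Q$ queries have risk at most $\delta$.*

*(a) Fix $h$ and product laws $\bar P,P$ with $\sum_s\mathbb E_Px_{h,s}=k_h$. Run the policy on answers drawn from $\bar P$, and let $\bar q_s$ be the probability that it queries $s$. With $\ell_s$ computed from $P$,*
$$\sqrt{\mathbb E_{\bar P}L(a,h)}\le\sqrt\delta+C\sqrt\kappa,\qquad \kappa=\sum_s\bar q_s\big(H^2(\bar P_s,P_s)+\ell_s\big).$$

*(b) Every belief satisfies* $\sqrt{\rho(\mu)}\le\sqrt\delta+C\sqrt{Q\max_sg_s(\mu)}$.

On answers that fit no valid pair, the policy is extended arbitrarily within its budget.

*Proof sketch.* Conditioning $P$ on the exact counts produces a valid teacher. A local limit estimate shows that a policy reading little leverage cannot detect this conditioning. The Hellinger term pays for replacing $P$ by $\bar P$. Averaging over $h$ gives (b).

### 3.2 Maximize the minimal gain sequentially

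By Theorem 1(b), every belief with excessive Bayes loss has an instance of large gain. This yields a policy that needs no prior.

**Theorem 2.** *For every integer $Q\ge1$ and $\varepsilon\in(0,1)$, there is a policy with $O(Q\Lambda/\varepsilon^2)$ queries and risk at most $R^*(Q)+\varepsilon$. For fixed $T$, it uses a number of arithmetic operations, including exponentials and logarithms, polynomial in $|\mathcal H|$, $|\mathcal A|$, $\sum_s|Y_s|$, $Q$ and $1/\varepsilon$.*

*Proof sketch.* We maintain a linear upper bound on $\Phi$. At each step the adversary proposes a belief, and the learner responds with a Bayes student, an instance of maximal gain and a new linear bound. Multiplicative weights turns these responses into one randomized move that works for every valid pair. The bounds then telescope.

### 3.3 Distill in few batches

**Theorem 3.** *For every integer $Q\ge1$ and $\varepsilon\in(0,1)$, there is a randomized policy with risk at most $R^*(Q)+\varepsilon$ that uses*
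$$O(\Lambda^3/\varepsilon^8)\ \text{ batches of }\ O(Q\Lambda^2/\varepsilon^7)\ \text{ queries each.}$$

*Proof sketch.* By the minimax theorem we may fix a prior. Greedy batches ensure that each instance has small gain at most times, although there may be no time at which all instances do. For each instance separately, we therefore average its posterior answer law over times at which its gain is small. The product of these averages is the synthetic teacher.

Using different times for different instances breaks the counts. Random queries keep the resulting discrepancy small, and a second potential shows that it can be repaired at small Hellinger cost. Theorem 1(a) then lets us run the optimal sequential policy on the synthetic teacher, with no further real queries.

## 4 Analysis

**RQ1: Could one batch suffice?** Not in general. Take the $N+1$ threshold functions on a line, an error-free teacher, and the task of identifying $h$. Binary search uses $\lceil\log_2(N+1)\rceil$ queries. A deterministic policy with $B$ batches of size $n$ has at most $(n+1)^B$ transcripts. Hence any such policy, even a randomized one, identifies a uniform $h$ with probability at most $(n+1)^B/(N+1)$. Polylogarithmic overhead therefore requires $\Omega(\Lambda/\log\Lambda)$ batches.

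**RQ2: Is count leverage needed?** Yes. Let $N=2k+1$, let the two hypotheses be the all-zero and all-one labelings, and let exactly $k$ binary answers be incorrect. Reading the whole pool identifies $h$. Yet the uniform belief has $\rho=1/2$ and $I(h;y_s)=\Theta(N^{-2})$, so Theorem 1(b) would be false with information alone. Fresh independent errors at the same rate would require $\Theta(N^2)$ queries. Here the leverage is $\Theta(1/N)$, and Theorem 1(b) gives the correct bound $Q=\Omega(N)$ for risk $1/4$.

## 5 Conclusion

For a finite class and known counts of constantly many effects, max-min selection can be made nearly optimal for the student's loss, and polylogarithmically many batches match full adaptivity. We do not claim that the batched policy is efficient or that its exponents are optimal. Both bounds grow with $\log|\mathcal H|$, the description length of the truth, so they are most informative when this is small relative to $Q$.

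## Appendix: Detailed Proofs

### A. Proof of Theorem 1

**Lemma 1.** *Let $X_s$ be independent random basis vectors of $\mathbb R^T$ with means $p_s$, where $\sum_sp_s=k\in\mathbb Z^T$. Let $A=\{\sum_sX_s=k\}$ and $\ell(R)=\sum_{s\in R}\ell_s$. Then $\Pr(A)>0$. There are a constant $c_0\in(0,1]$ and a Euclidean norm $\|\cdot\|_*$ on zero-sum vectors such that $\mathbb E\|X_s-p_s\|_*^2\le C\ell_s$ and, whenever $\ell(R)\le c_0$,*
$$\left|\frac{\Pr(A\mid X_R=x_R)}{\Pr(A)}-1\right|\le C\Big(\Big\|\sum_{s\in R}(x_s-p_s)\Big\|_*+\ell(R)\Big).$$

*Proof.* **Norms.** Put $W_{ij}=\sum_sp_{s,i}p_{s,j}$, and let $\mathcal T$ be a maximum spanning tree on the effects for these weights. For $u\in\mathbb R^T$ with $u_T=0$, define
$$\|u\|^2=\sum_{ij\in\mathcal T}(1+W_{ij})(u_i-u_j)^2,\qquad Z=\prod_{ij\in\mathcal T}\sqrt{1+W_{ij}}.$$
The tree $\mathcal T$ also maximizes this product.

Every edge on the tree path from $i$ to $j$ has weight at least $W_{ij}$. Thus $(1+W_{ij})(u_i-u_j)^2\le T\|u\|^2$ for all pairs. Let
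$$\sigma_s^2(u)=\mathrm{Var}(u\cdot X_s)=\sum_{i<j}p_{s,i}p_{s,j}(u_i-u_j)^2,$$
so that $\sum_s\sigma_s^2(u)\le C\|u\|^2$. Since $v_s^{ij}(u_i-u_j)^2\le2\sigma_s^2(u)$, we get $(1+V^{ij})(u_i-u_j)^2\le C\|u\|^2$. Since $p_{s,i}p_{s,j}\le v_s^{ij}$, this gives
$$\sigma_s^2(u)\le C\ell_s\|u\|^2.\tag{2}$$
Let $\|\cdot\|_*$ be the dual norm. Summing (2) over an orthonormal basis proves the second-moment claim.

**Fourier bounds.** Let $\Omega=\{u:u_T=0,\ |u_i-u_j|\le\pi\text{ for }ij\in\mathcal T\}$. The tree differences are unimodular coordinates. Hence $(2\pi)^{1-T}\int_\Omega e^{\mathrm iu\cdot z}du=\mathbf 1[z=0]$ for zero-sum integer vectors $z$.

The function $\chi_s(u)=\mathbb Ee^{\mathrm iu\cdot(X_s-p_s)}$ satisfies $|\chi_s|^2=1-2w_s\le e^{-2w_s}$, where
$$w_s=2\sum_{i<j}p_{s,i}p_{s,j}\sin^2\tfrac{u_i-u_j}2\le\min\{1,\sigma_s^2(u)/2\}.$$
On $\Omega$ we have $\sum_sw_s\ge2\|u\|^2/\pi^2-2T$. So, by (2), if $|R|\le2$ or $\ell(R)\le c_0$ with $c_0$ small,
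$$\int_\Omega(1+\|u\|^2)\prod_{s\notin R}|\chi_s|\,du\le C\int(1+\|u\|^2)e^{-\|u\|^2/\pi^2}du\le\frac CZ.\tag{3}$$

Suppose that $G=\sum_sG_s$, where the $G_s$ are centered and the pairs $(G_s,X_s)$ are independent. Expand $G^2$ inside the inversion formula and use $|\mathbb EG_se^{\mathrm iu\cdot(X_s-p_s)}|\le\sqrt{\mathrm{Var}\,G_s}\,\sigma_s(u)$. Cauchy–Schwarz and (3) give
$$\mathbb E[G^2\mathbf 1_A]\le C\,\mathrm{Var}(G)/Z.\tag{4}$$

**A matching lower bound.** We prove $\Pr(A)\ge c/Z$ by induction on $T$. For $T=1$, both this bound and (4) are trivial. An effect with $k_i=0$ can be deleted. If there is none, mixing each $p_s$ with $k/N$ and using continuity lets us assume that all $p_{s,i}>0$.

Let $S=\sum_sX_s$, let $ij$ be a heaviest edge, and let $A'=\{S_l=k_l\text{ for all }l\ne i,j\}$. Consider the tilted laws $p^\lambda_{s,l}\propto p_{s,l}e^{\lambda_l}$, and put
$$J(\lambda)=\log\mathbb Ee^{\lambda\cdot(S-k)}=\sum_s\mathrm{KL}(p_s\|p_s^\lambda).$$
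Then $\Pr(A)=e^{J}\Pr_\lambda(A)$.

The tilted law of $S_i$ given $A'$ depends only on $\lambda_i-\lambda_j$ and has support $\{0,\dots,k_i+k_j\}$. Set $\lambda_j=0$ and choose $\lambda_i$ so that its mean is $k_i$. Choose the other coordinates to minimize $J$. A minimizer exists because $J(\lambda)-(\max\lambda-\min\lambda)$ is bounded below. At the minimizer, $\mathbb E_\lambda S_l=k_l$ for $l\ne i,j$.

Merge $i$ and $j$ in the tilted family, and let $Z'_\lambda$ be its tree product. The merged counts have integer means, so induction gives $\Pr_\lambda(A')\ge c/Z'_\lambda$. Applying (4) to the merged family gives $\mathrm{Var}_\lambda(S_i\mid A')\le C\,\mathrm{Var}_\lambda(S_i)$.

The polynomial $\prod_s\sum_lp^\lambda_{s,l}z_l$ is stable, meaning that it has no zero with all $\mathrm{Im}\,z_l>0$. Differentiation and real specialization preserve stability unless the result is zero (Wagner 2011). So the generating polynomial of $S_i$ given $A'$ is real-rooted, and this law is that of a sum of independent Bernoulli variables. An integer mean of such a sum is a mode (Darroch 1964). By Chebyshev's inequality,
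$$\Pr\nolimits_\lambda(S_i=k_i\mid A')\ge c/\sqrt{1+\mathrm{Var}_\lambda(S_i)}.$$

Next, $\sqrt{p^\lambda_{s,l}p^\lambda_{s,l'}}\le\sqrt{p_{s,l}p_{s,l'}}+2H(p_s,p_s^\lambda)$, so $W^\lambda_{ll'}\le2W_{ll'}+8J$. In particular, $1+\mathrm{Var}_\lambda(S_i)\le C(1+J)(1+W_{ij})$. A tree on the merged effects lifts to a tree on the original effects: take the heavier preimage of each edge and add $ij$. Therefore
$$Z'_\lambda\sqrt{1+\mathrm{Var}_\lambda(S_i)}\le C(1+J)^{T/2}Z.$$
It follows that $\Pr(A)\ge ce^J(1+J)^{-T/2}/Z\ge c/Z$.

**Conclusion.** With $\xi=\sum_{s\in R}(x_s-p_s)$,
$$\Pr(A\mid X_R=x_R)-\Pr(A)=(2\pi)^{1-T}\int_\Omega\Big(e^{\mathrm iu\cdot\xi}-\prod_{s\in R}\chi_s\Big)\prod_{s\notin R}\chi_s\,du.$$
The bracket has modulus at most $\|u\|\|\xi\|_*+\frac12\sum_{s\in R}\sigma_s^2(u)$. Apply (2) and (3), and divide by $\Pr(A)$. ∎

*Proof of Theorem 1(a).* By continuity, assume that $\bar P$ has full support. Assume also that no query is repeated. Abort the policy just before any query that would raise the sum of $H^2(\bar P_s,P_s)+\ell_s$ over queried instances above $c_0$. Under $\bar P$ this happens with probability at most $\kappa/c_0$. Let $\tilde L$ be zero after an abort and $L(a,h)$ otherwise.

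Let $\bar{\mathbf P}$, $\mathbf P$ and $\mathbf P^A$ be the laws of the resulting transcript, including coins, under $\bar P$, under $P$, and under $P$ conditioned on the counts being $k_h$. Then $\mathbb E_{\mathbf P^A}\tilde L\le\delta$.

Let $\omega_j$ be the square root of the likelihood ratio of $\mathbf P$ to $\bar{\mathbf P}$ after $j$ queries. Let $\eta_j$ be the squared Hellinger distance at the next queried instance, or zero if there is none. Under $\bar{\mathbf P}$, the conditional mean of $\omega_{j+1}$ is $\omega_j(1-\eta_j/2)$, so
$$H^2(\bar{\mathbf P},\mathbf P)=\mathbb E(\omega_Q-1)^2=\mathbb E\sum_j\omega_j\eta_j.$$
We have $\omega\le2+(\omega-1)^2/4$, the process $(\omega_j-1)^2$ is a submartingale, and $\sum_j\eta_j\le1$. Thus the right side is at most $2\kappa+H^2(\bar{\mathbf P},\mathbf P)/4$, and $H^2(\bar{\mathbf P},\mathbf P)\le3\kappa$.

For $f\in[0,1]$ and any two laws, the triangle inequality gives
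$$\big|\sqrt{\mathbb E_{\mathbf P}f}-\sqrt{\mathbb E_{\mathbf P'}f}\big|\le H(\mathbf P,\mathbf P').\tag{5}$$
Hence the queried set $R$ satisfies $\mathbb E_{\mathbf P}\ell(R)\le C\kappa$. Under $\mathbf P$, the sum $\xi=\sum_{s\in R}(x_{h,s}-p_s)$ is a stopped martingale, so $\mathbb E\|\xi\|_*^2\le C\,\mathbb E\ell(R)$.

The density of $\mathbf P^A$ with respect to $\mathbf P$ is the ratio in Lemma 1. Since $(\sqrt z-1)^2\le(z-1)^2$, that lemma gives $H^2(\mathbf P,\mathbf P^A)\le C\kappa$. Apply (5) twice to $\tilde L$ and add the probability of aborting. ∎

*Proof of Theorem 1(b).* Apply (a) to each $P^h$ with the common law $\bar P$ of Definition 2, and call the resulting costs $\kappa_h$. Since $H^2\le\mathrm{KL}$, we have $\sum_h\pi_h\kappa_h\le Q\max_sg_s$. The output law under $\bar P$ does not depend on $h$, so $\rho(\mu)\le\sum_h\pi_h\mathbb E_{\bar P}L(a,h)$. Minkowski's inequality finishes the proof. ∎

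### B. Proof of Theorem 2

Let $\delta=R^*(Q)$. By Theorem 1(b), there is $B=CQ/\varepsilon$ such that every belief satisfies
$$\rho(\mu)\le\delta+\varepsilon+B\max_sg_s(\mu).\tag{6}$$
Put $n=\lceil B(\Phi_0+1)/\varepsilon\rceil$. Let $\mathcal V$ be the set of valid pairs consistent with the answers so far. We maintain a function $D\ge0$ on $\mathcal V$ with $\mathbb E_\mu D\ge\Phi(\mu)$ for all beliefs on $\mathcal V$. Initially $D\equiv\Phi_0$.

**Response to a belief.** For $\mu$ with full support on $\mathcal V$, let $a_\mu$ attain $\rho(\mu)$ and let $s_\mu$ maximize the gain. Put
$$w(h\mid y_{s_\mu})=\frac{n\,\mu(h\mid y_{s_\mu})+1/|\mathcal H|}{n+1}.$$
For each $h,s,e$, designate an effect in $e$ that attains the minimum in $v^e_{h,s}$. Let $U_h^e(y)$ count the instances $s\ne s_\mu$ that have their designated effect. Define
$$D_\mu(h,y)=\log\frac1{w(h\mid y_{s_\mu})}+\sum_e\Big[\log(1+V_h^e)+\frac{1+U_h^e(y)}{1+V_h^e}-1\Big].$$

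This function is nonnegative, and it satisfies the invariant once $y_{s_\mu}$ is known. Indeed, under any subsequent belief, the mean of the first term is at least the entropy. The mean of $U_h^e$ given $h$ is at least that belief's $V_h^e$, and $\log z+u/z-1\ge\log u$.

Direct evaluation gives $\mathbb E_\mu D_\mu\le\Phi(\mu)-g_{s_\mu}(\mu)+1/n$. By (6), the payoff $f_\mu=L(a_\mu,h)+B(D_\mu-D)$ therefore satisfies
$$\mathbb E_\mu f_\mu\le\delta+\varepsilon+B/n.$$

**One step.** Generate beliefs $\mu_j\propto\exp(\eta\sum_{i<j}f_{\mu_i})$ on $\mathcal V$ for $j\le J$. For payoffs bounded in absolute value by $F$ and a suitable $\eta$, multiplicative weights has average regret $O(F\sqrt{\log|\mathcal V|/J})$ (Freund and Schapire 1999). Both $F$ and $\log|\mathcal V|$ are polynomially bounded. So a polynomial $J$ gives
$$\frac1J\sum_jf_{\mu_j}(h,y)\le\delta+2\varepsilon+B/n\qquad\text{for all }(h,y)\in\mathcal V.$$
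Choose $j$ uniformly, record $a_{\mu_j}$, query $s_{\mu_j}$, and replace $D$ by $D_{\mu_j}$.

**Output.** After $n$ steps, output a uniformly chosen recorded student. For every valid pair the differences of $D$ telescope, so the expected loss is at most $\delta+2\varepsilon+B(\Phi_0+1)/n\le\delta+3\varepsilon$. Rescale $\varepsilon$.

For fixed $h$, every payoff is a sum of functions of single answers. Thus $\mu_j(\cdot\mid h)$ is a product law conditioned on its counts. Dynamic programming over at most $(N+1)^T$ count vectors computes its normalizing constant and marginals, which is all that the responses need. ∎

### C. Proof of Theorem 3

There are finitely many valid pairs and finitely many deterministic policies within the stated limits. By the minimax theorem, it suffices to attain expected loss $\delta+\varepsilon$, where $\delta=R^*(Q)$, under an arbitrary known prior. For $\beta\in(0,1/2]$, set
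$$Q'=\frac Q{\beta^3},\quad\theta=\frac{\beta^4}\Lambda,\quad n=\Big\lceil\frac{4\Phi_0Q'}\theta\Big\rceil,\quad K=\Big\lceil\frac{4\Lambda}\theta\Big\rceil,\quad M=Kn,\quad m=M-\lfloor\theta M\rfloor.$$
Note that $m\ge Q'$ and $M/m\le1+2\theta$. We attain loss $\delta+C\beta$ with $O(K\Lambda/\beta^4)$ batches of size $O(n)$. Taking $\beta=c\varepsilon$ then proves the theorem. If $Q'\ge N$, one batch reads the whole pool, so assume $Q'<N$.

**Step 1: a potential for the capacity to repair counts.** Fix a pair $e$ and omit it from the notation. For $q\in[0,\infty)^{\mathcal S}$ and $r>0$, put $|q|=\sum_sq_s$ and
$$F(q,r;v)=\log r+\frac1r\Big(\frac1N+\sum_s\frac{v_s}{1+rq_s}\Big),$$
$$\Psi(\mu)=\min_{q,(r_h)}\Big[\frac{|q|}{Q'}+\sum_h\pi_hF(q,r_h;v_h)\Big].$$
Here $h$ ranges over the support of $\pi$. The minimum is attained by coercivity, and $|\Psi|\le1+\log(1+N)$.

Fix a minimizer for each belief, and put $\phi_{h,s}=1/(1+r_hq_s)$ and $\Gamma_h=\sum_sv_{h,s}\phi_{h,s}$. Then
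$$\sum_h\pi_hv_{h,s}\phi_{h,s}^2\le\frac1{Q'},\qquad\frac{r_h}2\le\frac1N+\Gamma_h\le r_h,\qquad|q|\le Q'.\tag{7}$$
The first inequality is optimality in $q_s$, with equality if $q_s>0$. Optimality in $r_h$ reads
$$1=\frac{1/N+\Gamma_h}{r_h}+\sum_sq_sv_{h,s}\phi_{h,s}^2.$$
The last sum is at most $\Gamma_h/r_h$, which gives the second claim. It is also at most $1$, and its $\pi$-average is $|q|/Q'$, which gives the third.

The function $F$ is affine and increasing in $v$. Reusing the current minimizer therefore shows that $\Psi$ is a supermartingale under posterior updates.

**Step 2: the policy.** Proceed in epochs of $K$ batches. At the start of an epoch, compute the minimizer $q^e$ for each pair $e$. A batch consists of $n$ steps, and each step queries:

1. the instance whose gain at that step is largest in expectation, given the history at the start of the batch;
2. for each $e$ with $q^e\ne0$, an independent draw from $q^e/|q^e|$.

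The expectation in item 1 averages over the answers and draws of earlier steps of the batch. So the whole batch can be chosen in advance. In the analysis we reveal draws and answers one step at a time.

Every term of $\Phi+\sum_e\Psi^e$ is a supermartingale with range $O(\Lambda)$. Among the first $O(\Lambda/\beta^4)$ epochs, there is thus one in which the total expected drop is at most $\beta^4$. Its index depends only on the prior. Stop querying after this epoch.

Let $\mathcal F_t$ be the history after $t$ steps of this epoch, and mark posterior quantities by a superscript $t$. Call $s$ *exposed* at time $t<M$ if $g_s^t>1/Q'$.

Give each instance $\lfloor\theta M\rfloor$ skips. Skip an exposed time if a skip is left. Also skip all remaining times once their number equals the number of skips left. The skip indicator $b_{t,s}$ is $\mathcal F_t$-measurable, and exactly $m$ times are kept. Write
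$$\langle f_s\rangle=\frac1m\sum_{t<M}(1-b_{t,s})f_s^t.$$
Finally, simulate an optimal $Q$-query policy on independent synthetic answers with laws $\langle\bar P_s\rangle$, and output its student.

**Step 3: exposure and stability.** By (1) and the greedy choice, the gains of any fixed $s$ over one batch have conditional expected sum at most $\Phi_0$. Its exposed fraction $f$ in that batch therefore has conditional mean at most $\theta/4$, and the conditional mean of $e^f$ is at most $e^{\theta/2}$. So $s$ is exposed more than $\theta M$ times with probability at most $e^{-\theta K/2}\le N^{-2}$. Since $1/N<\beta$,
$$\Pr(\text{every exposed time of every instance is skipped})\ge1-\beta.\tag{8}$$

From now on, $(h,y)$ is the true pair and we omit the subscript $h$. Put $\mathcal G_t=\sigma(h,\mathcal F_t)$ and $x_s=x_{h,s}(y_s)$. Then $p_s^t=\mathbb E[x_s\mid\mathcal G_t]$, and $v_s^t$ is a $[0,1]$-valued supermartingale.

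The maximal inequality gives
$$\mathbb E[\max_tv_s^t\mid\mathcal G_0]\le\int_0^1\min(1,v_s^0/z)\,dz\le N^{-2}+2v_s^0\log N.$$
At most $2\theta m$ times are skipped. Hence, for $\mathcal G_0$-measurable weights $w_s\in[0,1]$,
$$\mathbb E\Big[\frac1m\sum_{t,s}b_{t,s}v_s^tw_s\,\Big|\,\mathcal G_0\Big]\le4\beta^4\Big(\frac1N+\sum_sv_s^0w_s\Big).\tag{9}$$

If $Z>0$, $\mathbb EZ\le1$ and $\mathbb E\log Z\ge-\beta^4$, then Jensen's inequality gives $\mathbb E(\sqrt Z-1)^2\le\beta^4$. Cauchy–Schwarz then gives $\mathbb E|Z-1|\le2\beta^2$. By the choice of epoch, this applies to $Z_t=(1+V^t)/(1+V^0)$:
$$\mathbb E|Z_t-1|\le2\beta^2.\tag{10}$$
It also applies to $\pi^0_h/\pi^M_h$. Moreover, $\pi_h^0/\pi_h^t$ is a nonnegative $\mathcal G_t$-supermartingale starting at $1$. Together with the maximal inequality, this gives
$$\Pr\big(\pi_h^M\le2\pi_h^t/\beta\ \text{ for all }t\big)\ge1-C\beta.\tag{11}$$

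Finally, for each $t$,
$$\Pr(r^t\le\beta r^0/8)\le2\beta.\tag{12}$$
To see this, bound $\Psi^t$ using the vector $q^0+\beta q^t$. For hypotheses with $r^t\le\beta r^0/8$, use the scale $r^t/\beta$. By (7), their value of $F$ is at most
$$\log(r^t/\beta)+\beta\le F(q^0,r^0;v^t)-1.$$
For the other hypotheses, use $r^0$. The extra cost $\beta|q^t|/Q'$ is at most $\beta$. Hence $\mathbb E\Psi^t\le\mathbb E\Psi^0+\beta-\Pr(r^t\le\beta r^0/8)$, and (12) follows from the choice of epoch.

**Step 4: the count discrepancy is small.** Let $\mathbf e_i$ be the basis vectors. For $i<j$ put $\zeta^{ij}_{t,s}=x_{s,i}p^t_{s,j}-x_{s,j}p^t_{s,i}$, so that $x_s-p_s^t=\sum_{i<j}\zeta^{ij}_{t,s}(\mathbf e_i-\mathbf e_j)$. Since $\sum_sp_s^t=\sum_sx_s=k_h$ at every time,
$$\sum_s\langle p_s\rangle-k_h=\sum_{i<j}d^{ij}(\mathbf e_i-\mathbf e_j),\qquad d^{ij}=\frac1m\sum_{t,s}b_{t,s}\zeta^{ij}_{t,s}.\tag{13}$$

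Fix a pair. Given $\mathcal G_t$, the variable $\zeta_{t,s}\in[-1,1]$ has mean zero and absolute mean at most $2v_s^t$. Put
$$X=\frac1m\sum_{t,s}b_{t,s}v_s^t\phi_s^0.$$
By (7) and (9), $\mathbb E[X\mid\mathcal G_0]\le4\beta^4r^0$.

Call $s$ *covered* if $r^0q_s^0\ge1$. Split $d=d'+d''$ into the contributions of uncovered and covered instances. Uncovered instances have $\phi^0_s>1/2$, so $\mathbb E[|d'|\mid\mathcal G_0]\le16\beta^4r^0$.

If there are covered instances, let $\sigma$ be the draw for this pair in step $t+1$, and set
$$U_t=\mathbf 1[\sigma\text{ covered}]\,b_{t,\sigma}\zeta_{t,\sigma}\frac{|q^0|}{q^0_\sigma},\qquad u_t=\sum_{s\text{ covered}}b_{t,s}\zeta_{t,s}.$$
The $U_t$ are martingale differences for $(\mathcal G_t)$, because the answer at $\sigma$ is revealed in that step. The $U_t-u_t$ are martingale differences for the filtration that also contains all of $y$, because $u_t=\mathbb E[U_t\mid\mathcal G_t,y]$.

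Conditionally on $\mathcal G_0$, each of the two martingale sums has second moment at most $\sum_t\mathbb E[U_t^2\mid\mathcal G_0]$. Their difference is $md''$. Covered instances satisfy $1/q_s^0\le2r^0\phi_s^0$, so
$$\mathbb E[(d'')^2\mid\mathcal G_0]\le\frac4{m^2}\sum_t\mathbb E[U_t^2\mid\mathcal G_0]\le\frac{16Q'}m\,r^0\,\mathbb E[X\mid\mathcal G_0]\le64\beta^4(r^0)^2.$$
Thus $\mathbb E[|d|/r^0]\le C\beta^2$. With probability at least $1-C\beta$,
$$|d|\le\frac{\beta r^0}{512\,T}.\tag{14}$$

**Step 5: the capacity is large.** Put $\bar\Gamma=\frac1m\sum_{t<M}\Gamma^t$ and $\tilde\Gamma=\sum_s\langle v_s\phi_s\rangle$. By (12), with probability at least $1-4\beta$, at least half of the times have $r^t>\beta r^0/8$. If also $\beta r^0\ge32/N$, then (7) gives $\bar\Gamma\ge\beta r^0/64$.

To bound the skipped part, use
$$\phi_s^t\le\frac{\phi_s^0}{\beta^2}+\beta^2(\phi_s^t)^2(1+r^0q_s^0),$$
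which follows from the arithmetic–geometric mean inequality. It gives
$$\bar\Gamma-\tilde\Gamma\le\frac X{\beta^2}+\beta^2\bar\Gamma+\beta^2r^0Y,\qquad Y=\frac1m\sum_{t,s}q_s^0v_s^t(\phi_s^t)^2.$$
By (7), $\mathbb EY\le2$. So $X/\beta^2+\beta^2r^0Y\le\beta r^0/256$ with probability at least $1-C\beta$. On these events, $\beta r^0\ge32/N$ implies $\tilde\Gamma\ge\beta r^0/256$.

Combine this with (14). With probability at least $1-C\beta$, every pair satisfies
$$|d^e|\le\frac{\tilde\Gamma^e}{2T}\quad\text{or}\quad|d^e|\le\frac1N.\tag{15}$$

**Step 6: repairing the counts.** Assume (15). Put $\alpha^e=d^e/\tilde\Gamma^e$ if $|d^e|>1/N$, and $\alpha^e=0$ otherwise.

In each law $P_s^{h,t}$, and for each $e=\{i<j\}$, move signed mass $\alpha^ev_s^{e,t}\phi_s^{e,t}$ from effect $i$ to effect $j$. Do this by rescaling the answer probabilities within each effect, and call the result $\tilde P_s^t$. The probability of each effect changes by a factor in $[1/2,3/2]$. Bounding $H^2$ by the $\chi^2$-divergence gives
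$$H^2(P_s^{h,t},\tilde P_s^t)\le C\sum_ev_s^{e,t}(\phi_s^{e,t})^2.\tag{16}$$
By (13), the mean counts of $\prod_s\langle\tilde P_s\rangle$ are within $T^2/N$ of $k_h$ in $\ell_1$.

Moving all mass at every $s$ to the true answer $y_s$ would make the counts exact. View these moves as a flow on the $T$ effects, and delete its cycles. What remains decomposes into paths of fewer than $T$ arcs, with total value at most $T^2/N$. Performing only these moves gives a product law $P$ with mean counts exactly $k_h$ and
$$\sum_s\eta_s\le C/N\le C\beta^2,\qquad\eta_s=\|P_s-\langle\tilde P_s\rangle\|_1.\tag{17}$$
The law $P$ is used only in the analysis, so it may depend on $(h,y)$.

**Step 7: leverage of the repaired law.** Fix a pair $\{i,j\}$ and let $\hat v_s=\min(\langle p_{s,i}\rangle,\langle p_{s,j}\rangle)$. By concavity, $\hat v_s\ge\langle v_s\rangle$. Using the effect that attains $v_s^0$ gives $\mathbb E[\hat v_s\mid\mathcal G_0]\le(M/m)v_s^0$.

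By (9) with $w_s=1$ and by (10),
$$\mathbb E\left|\frac{1+\sum_s\langle v_s\rangle}{1+V^0}-1\right|\le C\beta^2.$$
Consequently,
$$\mathbb E\,\frac{\sum_s(\hat v_s-\langle v_s\rangle)}{1+V^0}\le C\beta^2.\tag{18}$$
Also, with probability at least $1-C\beta^2$, every pair satisfies
$$1+\sum_s\langle v_s\rangle\ge(1+V^0)/2.\tag{19}$$

The value of $v_s$ under $P$ lies between $\hat v_s/2-\eta_s$ and $3\hat v_s/2+\eta_s$. Under (19), it follows that $1+V(P)\ge c(1+V^0)$. So this pair contributes to $\ell_s(P)$ at most a constant times
$$\Big\langle\frac{v_s}{1+V}\Big\rangle+\Big\langle|Z-1|\frac{v_s}{1+V}\Big\rangle+\frac{\hat v_s-\langle v_s\rangle}{1+V^0}+\eta_s.$$
By (10), (17) and (18), the last three terms, summed over all $s$, have expectation at most $C\beta^2$.

**Step 8: conclusion.** Let $\mathcal E$ be the intersection of the events in (8), (11), (15) and (19). Then $\Pr(\mathcal E)\ge1-C\beta$. On $\mathcal E$, apply Theorem 1(a) to the synthetic law $\prod_s\langle\bar P_s\rangle$ and to $P$. The query probabilities $\bar q_s\le1$ are $\mathcal F_M$-measurable and sum to at most $Q$.

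Put
$$G^t_{h,s}=H^2(\bar P_s^t,P_s^{h,t})+\ell_{h,s}^t+\sum_ev_{h,s}^{e,t}(\phi_{h,s}^{e,t})^2.$$
Joint convexity of $H^2$, the triangle inequality, (16), (17) and Step 7 give
$$\mathbb E[\kappa\mathbf 1_{\mathcal E}]\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s\bar q_s\langle G_{h,s}\rangle\Big]+C\beta^2.$$

On the event in (8), every kept time is unexposed. At such a time, Definition 2 and (7) give $\sum_h\pi_h^tG_{h,s}^t\le C/Q'$. Now condition on $\mathcal F_M$, so that $h\sim\pi^M$. Only hypotheses satisfying the inequality in (11) contribute, and therefore
$$\mathbb E[\kappa\mathbf 1_{\mathcal E}]\le\frac{CQ}{\beta Q'}+C\beta^2\le C\beta^2.$$

The expected loss of the output is at most
$$\Pr(\mathcal E^c)+\mathbb E\big[(\sqrt\delta+C\sqrt\kappa)^2\mathbf 1_{\mathcal E}\big]\le\delta+C\beta.$$
The policy uses $O(K\Lambda/\beta^4)=O(\Lambda^3/\beta^8)$ batches of size $O(n)=O(Q\Lambda^2/\beta^7)$, as claimed. ∎
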